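# LEVITIN–POLYAK WELL-POSEDNESS OF NONCONVEX CONSTRAINED PROBLEMS UNDER A PALAIS–SMALE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Yang proved that a solvable smooth convex program in a Banach space is Levitin–Polyak well-posed in the strongly generalized sense if it satisfies Slater's condition and a Palais–Smale condition with no restriction on the objective values. We show that convexity of the objective is superfluous and that a finite optimal value can replace solvability. More generally, we treat locally Lipschitz problems over a closed convex set, with nonconvex functional constraints and finite optimal value. Under such a Palais–Smale condition and a local regularity assumption, which is automatic in finite dimensions, well-posedness holds if and only if nearly feasible points can be joined to the feasible set by nearly feasible paths. We also prove that Slater's condition can be deleted from the Huang–Yang theorem exactly in reflexive spaces, and that it can be deleted together with convexity of the objective exactly in finite dimensional spaces. An application to penalty methods is included.

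**Key words.** constrained optimization, Levitin–Polyak well-posedness, Palais–Smale condition, mountain pass, reflexivity, penalty methods

## 1. Introduction.

Tykhonov's notion of well-posedness [21] asks that minimizing sequences converge. Levitin and Polyak [17] admitted sequences that only approach the feasible set. Konsulova and Revalski [14], for convex programs, and Huang and Yang [11], for general ones, admitted all sequences whose constraint residual tends to zero. This last notion suits penalty-type methods, and variants of it continue to be used in their analysis [9].

Let $X$ be a real Banach space, $Y$ a real normed space, $X_1\subset X$ a closed convex set, and $K\subset Y$ a closed set. We study the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t. } x\in X_1,\quad g(x)\in K,$$

where $f:X\to\mathbb R$ and $g:X\to Y$ are locally Lipschitz on an open set containing $X_1$. We write $d_S$ for the distance to a set $S$, with $d_\emptyset=+\infty$. For $\delta\ge0$ put

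$$r(x)=d_K(g(x)),\qquad X_1(\delta)=\{x\in X_1:r(x)\le\delta\},\qquad v_1(\delta)=\inf_{X_1(\delta)}f.$$

The feasible set is $X_0=X_1(0)$, the optimal value is $\bar v=v_1(0)$, and the solution set is $\bar X$. Besides the above, our standing assumptions are $X_0\ne\emptyset$ and $\bar v>-\infty$.

DEFINITION 1.1 (see [11, 14]). *Problem* (P) *is Levitin–Polyak (LP) well-posed in the strongly generalized sense if every sequence $\{x_n\}\subset X_1$ with $r(x_n)\to0$ and $\limsup_n f(x_n)\le\bar v$ has a subsequence converging to a point of $\bar X$.*

We abbreviate this to *well-posed*. Let $\partial$ denote Clarke's subdifferential and $N_{X_1}$ the normal cone of convex analysis. For $x\in X_1$ set

$$\sigma(x)=\inf\{\|\zeta+\lambda\omega+\xi\|:\ \zeta\in\partial f(x),\ \lambda\ge0,\ \omega\in\partial r(x),\ \xi\in N_{X_1}(x)\}.$$

DEFINITION 1.2. *A sequence $\{x_n\}\subset X_1$ with $r(x_n)\to0$ and $\sigma(x_n)\to0$ is a PS sequence. Condition* (PS) *holds if every PS sequence has a convergent subsequence.*

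Call (P) *smooth conic* if $K$ is a closed convex cone and $f,g$ are continuously differentiable on an open set containing $X_1$. For a convex cone $K$, let $K^*$ be its positive polar. The map $g$ is *$K$-concave* if $g(\theta x+(1-\theta)y)-\theta g(x)-(1-\theta)g(y)\in K$ for all $x,y\in X_1$ and $\theta\in[0,1]$. *Slater's condition* means that $g(x_0)\in\operatorname{int}K$ for some $x_0\in X_1$.

DEFINITION 1.3 (see [11, Theorem 2.5]). *A smooth conic problem satisfies* (HY) *if $\{x_n\}\subset X_1$ has a convergent subsequence whenever $r(x_n)\to0$ and there are $\mu_n\in K^*$ and $\xi_n\in N_{X_1}(x_n)$ such that*

$$\|f'(x_n)-\mu_n\circ g'(x_n)+\xi_n\|\to0 \tag{1}$$

*and either $\mu_n=0$ for infinitely many $n$ or $\mu_n(g(x_n))/\|\mu_n\|\to0$.*

Condition (HY) implies (PS); see Lemma 3.1. Theorem 2.5 of [11] states that a smooth conic problem satisfying (HY) is well-posed if $f$ is convex, $g$ is $K$-concave, Slater's condition holds, and $\bar X\neq\emptyset$. Its proof uses a Lagrange multiplier to bound $f$ from below on the relaxed feasible sets, and then applies Ekeland's principle. For nonconvex $f$ a multiplier gives no such bound. The next example shows that the bound cannot be recovered from PS sequences at or below any fixed level.

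*Example* 1.1. Let $X_1=\mathbb R\times[-1,1]\subset\mathbb R^2$, $K=\mathbb R_-$, and

$$f(s,t)=s^2+t^2-ts^4,\qquad g(s,t)=t.$$

Slater's condition holds and $f\ge s^2+t^2$ on $X_0$. Since $f(n,2/n^2)\to-\infty$, the problem is not well-posed. Every PS sequence satisfies $s_n(1-2t_ns_n^2)\to0$. If $|s_n|\to\infty$, then $t_ns_n^2\to1/2$ and $f(s_n,t_n)\to+\infty$. Hence every PS sequence on which $f$ is bounded above has a convergent subsequence. Condition (PS) fails only at the level $+\infty$, for instance along $(n,1/(2n^2))$, where $\sigma=0$.

The points $(n,1/(2n^2))$ lie on a ridge between the feasible set and the region where $f$ is very negative. This suggests replacing duality by a mountain pass argument. The following conditions will be used.

DEFINITION 1.4. *Problem* (P) *satisfies*

(A) *if every point of $X_0$ has a neighborhood $U$ such that $d_{X_0}(x_n)\to0$ whenever $\{x_n\}\subset U\cap X_1$ and $r(x_n)\to0$;*

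(B) *if $\liminf_n f(x_n)\ge\bar v$ for every bounded sequence $\{x_n\}\subset X_1$ with $r(x_n)\to0$;*

(C) *if for every $\epsilon>0$ there is $\delta>0$ such that each point of $X_1(\delta)$ can be joined to some point of $X_0$ by a continuous path in $X_1(\epsilon)$.*

Our main result, Theorem 2.1, shows that under (PS) and either (A) or (B), problem (P) is well-posed if and only if (C) holds. Condition (C) does not involve $f$, and it does not require $X_0$ to be connected.

*Remark* 1.1. (i) A $K$-concave constraint satisfies (C), and with Slater's condition it satisfies (A). Thus [11, Theorem 2.5] remains true without convexity of $f$ and without assuming that a solution exists. The later Banach space criteria of [12] allow vector objectives but are still for convex problems.

(ii) Palais–Smale conditions are used in [16] to prove existence for constrained problems, and approximate stationarity of minimizing sequences at a finite level is studied in [7]. It is classical that, for a smooth functional that is bounded below, the Palais–Smale condition makes minimizing sequences relatively compact; see [4]. The implication (ii)$\Rightarrow$(i) of Theorem 2.1 is a constrained form of that fact. What is new here, to our knowledge, is the derivation of the lower bound on $X_1(\delta)$ and its equivalence with (C).

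(iii) Conditions (A) and (B) are variants of the upper semicontinuity and relative lower semicontinuity properties used by Kruger and Mehlitz [15, section 3] to obtain necessary optimality conditions. Börgens, Kanzow, Mehlitz, and Wachsmuth [3, section 3] proved asymptotic KKT conditions at local minimizers in reflexive spaces, under weak semicontinuity assumptions, and gave a counterexample in $\ell^1$. Lemma 3.2 adapts their example to every nonreflexive space.

(iv) We use the mountain pass idea of Ambrosetti and Rabinowitz [1] and a pseudo-gradient flow for locally Lipschitz functions, as in Chang [5]. Persistence of a minimum under deformations that preserve a compactness condition is the subject of Bobylev [2] and of Ioffe and Schwartzman [13]. Those results concern a unique or isolated critical point. Here critical points need not be isolated, and the conclusion is a global bound on the relaxed feasible sets.

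Section 2 contains the characterization. Section 3 determines the spaces in which convexity of $f$, Slater's condition, or both can be removed from [11, Theorem 2.5]. Section 4 treats penalty methods.

## 2. Necessary and sufficient conditions for well-posedness under (PS).

For a locally Lipschitz function $h$, Clarke's derivative $h^\circ(x;d)$ is upper semicontinuous in $(x,d)$. As a function of $d$, it is the support function of the nonempty, convex, weak\* compact set $\partial h(x)$. Moreover, $|h^\circ(x;d)|\le L\|d\|$ if $h$ is $L$-Lipschitz near $x$ [6, section 2.1].

We also use flow invariance [18]. If $V:X\to X$ is bounded and locally Lipschitz, $F$ is closed, and $d_F(x+tV(x))=o(t)$ as $t\downarrow0$ for each $x\in F$, then the flow of $V$ maps $[0,\infty)\times F$ into $F$.

Let $Z$ be the set of limits of convergent PS sequences. It may be empty.

LEMMA 2.1. *Let* (PS) *hold. Then $Z$ is a compact subset of $X_0$. For every $\rho>0$ there is $\eta>0$ such that $\sigma>\eta$ on the closed set*

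$$G=\{x\in X_1(\eta):d_Z(x)\ge\rho\}. \tag{2}$$

*Proof.* Continuity of $r$ gives $Z\subset X_0$. Given $\{z_n\}\subset Z$, choose $x_n\in X_1$ with $\|x_n-z_n\|$, $r(x_n)$, and $\sigma(x_n)$ all less than $1/n$. A subsequence of $\{x_n\}$, and hence of $\{z_n\}$, converges to a point of $Z$. So $Z$ is compact. If the last assertion failed for all $\eta=1/n$, there would be a PS sequence with $d_Z(x_n)\ge\rho$. By (PS) it would have a cluster point in $Z$, which is impossible. ∎

LEMMA 2.2. *Let $x\in X_1$, $\sigma(x)>\eta>0$, and $\kappa>0$. Then some $z\in X_1\setminus\{x\}$ satisfies*

$$f^\circ(x;z-x)<-\eta\|z-x\|,\qquad r^\circ(x;z-x)<\kappa\|z-x\|.$$

*Proof.* Let $L>0$ be a Lipschitz constant of $f$ near $x$, and put $\lambda=L/\kappa$. The continuous sublinear function

$$p(d)=f^\circ(x;d)+\lambda\max\{0,r^\circ(x;d)\}+\eta\|d\|$$

is the support function of the convex, weak\* compact set $D=\partial f(x)+[0,\lambda]\,\partial r(x)+\eta B^*$, where $B^*$ is the dual unit ball. If $p(z-x)\ge0$ for all $z\in X_1$, the convex optimality condition gives $0\in D+N_{X_1}(x)$, and so $\sigma(x)\le\eta$. Hence $p(d)<0$ for some $d=z-x$ with $z\in X_1$. This gives the first inequality. It also gives $\lambda r^\circ(x;d)<-f^\circ(x;d)\le L\|d\|$, which is the second. ∎

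The next lemma lowers $f$ while allowing an arbitrarily slow increase of $r$. It is essential that $\eta$ does not depend on $\kappa$.

LEMMA 2.3. *Let* (PS) *hold, let $\rho>0$, and take $\eta$ and $G$ from Lemma* 2.1. *For every $\kappa>0$ there is a continuous map $\Phi_\kappa:[0,\infty)\times X_1\to X_1$ such that each curve $u(t)=\Phi_\kappa(t,x)$ starts at $x$ and has the following properties for $0\le s\le t$.*

(a) $\|u(t)-u(s)\|\le t-s$, *and $u$ is constant if $x\in Z$.*

(b) $r(u(t))\le r(x)+\kappa t$.

(c) $f(u(t))\le f(u(s))-\eta\|u(t)-u(s)\|$.

(d) *If $u([0,t])\subset G$, then $f(u(t))\le f(x)-\eta t$.*

*Proof.* For $y\in G$ let $z_y$ be given by Lemma 2.2, and put $w_y(x)=(z_y-x)/\|z_y-x\|$. By upper semicontinuity there is an open ball $U_y$ centered at $y$, of radius less than $\min\{\rho,\|z_y-y\|\}$, on which $f$ and $r$ are Lipschitz and

$$f^\circ(x;w_y(x))<-\eta,\qquad r^\circ(x;w_y(x))<\kappa.$$

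Take a locally finite, locally Lipschitz partition of unity $\{\beta_i\}$ on $X$ subordinate to the cover formed by these balls and $X\setminus G$. Let $I$ be the set of indices for which the support of $\beta_i$ meets $G$. For $i\in I$ this support lies in some $U_{y_i}$. Define

$$V=\sum_{i\in I}\beta_iw_{y_i},\qquad \beta=\sum_{i\in I}\beta_i.$$

Then $V$ is locally Lipschitz, $V=0$ on $Z$, and $\beta=1$ on $G$. Also $\|V\|\le\beta\le1$, and sublinearity gives

$$f^\circ(x;V(x))\le-\eta\beta(x),\qquad r^\circ(x;V(x))\le\kappa\qquad(x\in X_1). \tag{3}$$

For $x\in X_1$ and small $t>0$, the point $x+tV(x)$ is a convex combination of $x$ and finitely many $z_{y_i}$, so it lies in $X_1$. The flow of $V$ therefore leaves $X_1$ invariant. Let $\Phi_\kappa$ be its restriction.

For $h=f$ and $h=r$, the function $h\circ u$ is locally Lipschitz and $(h\circ u)'\le h^\circ(u;V(u))$ almost everywhere. Integrating (3) and $\|u'\|\le\beta(u)\le1$ proves (a)–(d). ∎

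LEMMA 2.4. *Let* (PS) *and* (A) *hold. If $b\in X_0$, $\delta>0$, and $a>f(b)$, then $b$ can be joined to a point of $Z$ by a path in*

$$W=\{x\in X_1:r(x)<\delta,\ f(x)<a\}.$$

*Proof.* The set $W$ is relatively open in the convex set $X_1$, so its path components are open and closed in $W$. Let $W_b$ be the component of $b$ and put

$$S=\{x\in W_b\cap X_0:f(x)\le f(b)\}.$$

Since $\{x\in X_0:f(x)\le f(b)\}$ is a closed set contained in $W$, the set $S$ is closed in $X$. Also $f\ge\bar v$ on $S$. Ekeland's principle [10] gives $x_n\in S$ with

$$f(x)\ge f(x_n)-\|x-x_n\|/n \tag{4}$$

for all $x\in S$. Inequality (4) also holds for all $x\in X_0$ near $x_n$. Indeed, such a point lies in $W_b$, so either $x\in S$ or $f(x)>f(b)\ge f(x_n)$.

We claim that $d_Z(x_n)\to0$. Fix $\rho>0$, take $\eta$ from Lemma 2.1, and suppose that $d_Z(x_n)>\rho$ for some $n>1/\eta$. Choose $\tau>0$ so small that the closed ball of radius $2\tau$ about $x_n$ can serve as $U$ in (A), that $f$ is Lipschitz and $d_Z\ge\rho$ on this ball, and that (4) holds at its feasible points.

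Put $y_j=\Phi_{1/j}(\tau,x_n)$. For $j\ge\tau/\eta$, Lemma 2.3 gives

$$\|y_j-x_n\|\le\tau,\qquad r(y_j)\le\tau/j,\qquad f(y_j)\le f(x_n)-\eta\tau.$$

By (A) there are $y_j'\in X_0$ with $\|y_j'-y_j\|\to0$. Then (4) yields

$$f(x_n)-\tau/n\le\liminf_j f(y_j')\le f(x_n)-\eta\tau,$$

contrary to $n>1/\eta$. This proves the claim, and in particular $Z\ne\emptyset$. Since $Z$ is compact and $S$ is closed, $Z$ meets $S\subset W_b$. ∎

The following lemma takes over the role of the Lagrange multiplier in [11].

LEMMA 2.5. *Let* (PS) *and one of* (A), (B) *hold. Then there is $\epsilon>0$ such that $f\ge\bar v-1$ at every point that can be joined to $X_0$ by a path in $X_1(\epsilon)$.*

*Proof.* Call a path $\gamma:[0,1]\to X_1$ a *$\delta$-escape* if

$$\gamma(0)\in X_0,\qquad f(\gamma(1))<\bar v-1,\qquad \max r\circ\gamma<\delta.$$

If the lemma is false, a $\delta$-escape exists for every $\delta>0$. We derive a contradiction in each case.

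*Case* 1: (A) *holds.* By Lemma 2.4, the family $\Gamma(\delta)$ of $\delta$-escapes starting in $Z$ is nonempty for every $\delta>0$. Define

$$c(\delta)=\inf_{\gamma\in\Gamma(\delta)}\max f\circ\gamma\ \ge\ \bar v.$$

Cover $Z$ by finitely many open balls, each of which can serve as $U$ in (A), and on each of which $f$ and $r$ are Lipschitz and $f>\bar v-1$. Choose $\rho>0$ such that their union contains

$$N=\{x\in X_1:d_Z(x)\le3\rho\}.$$

There are then constants $m$ and $L>0$ such that $\bar v-1<f\le m$ on $N$ and such that $f$ and $r$ are $L$-Lipschitz along every segment contained in $N$. Moreover,

$$\sup\{d_{X_0}(x):x\in N,\ r(x)\le\delta\}\to0\quad\text{as }\delta\downarrow0. \tag{5}$$

Take $\eta$ and $G$ from Lemma 2.1.

Given $0<\delta\le\eta$, $\gamma\in\Gamma(\delta)$, and $T>0$, choose $\kappa>0$ with $\max r\circ\gamma+\kappa T<\delta$ and put

$$\gamma_T(s)=\Phi_\kappa(T,\gamma(s)). \tag{6}$$

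By Lemma 2.3(a)–(c), $\gamma_T\in\Gamma(\delta)$, and all curves starting on $\gamma$ remain in $X_1(\eta)$ up to time $T$.

We first bound $c(\delta)$. Choose $T$ with $\max f\circ\gamma-\eta T\le m$. If the curve starting at $\gamma(s)$ stays in $G$ up to time $T$, then $f(\gamma_T(s))\le m$ by (d). Otherwise it meets $N$, and the same inequality follows from (c). Thus $c(\delta)\le m$. Since $c(\delta)$ does not decrease as $\delta$ decreases,

$$c=\lim_{\delta\downarrow0}c(\delta)=\sup_{\delta>0}c(\delta)$$

is finite.

Put $\theta=\eta\rho/3$ and fix $\delta_1>0$ with

$$c(\delta_1)>c-\theta. \tag{7}$$

Choose $h\in(0,\rho]$ with $Lh<\min\{\theta,\delta_1\}$. Then choose $0<\delta\le\min\{\eta,\delta_1\}$ so that the supremum in (5) is less than $h$. Take $\gamma\in\Gamma(\delta)$ with $\max f\circ\gamma<c+\theta$, and form $\gamma_\rho$ by (6) with $T=\rho$. If $d_Z(\gamma_\rho(s))\ge2\rho$, then (a) shows that the curve from $\gamma(s)$ to $\gamma_\rho(s)$ lies in $G$. Hence

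$$f(\gamma_\rho(s))<c+\theta-\eta\rho=c-2\theta\quad\text{whenever }d_Z(\gamma_\rho(s))\ge2\rho. \tag{8}$$

The path $\gamma_\rho$ starts in $Z$ and ends outside $N$. Let $s_0$ be the last parameter with $d_Z(\gamma_\rho(s_0))=2\rho$, and put $y=\gamma_\rho(s_0)$. By (8), $f<c-2\theta$ on $\gamma_\rho([s_0,1])$.

By the choice of $\delta$ there is $b\in X_0$ with $\|b-y\|<h$. The segment $[b,y]$ lies in $N$, so $f<c-\theta$ and $r<\delta_1$ on it. Lemma 2.4 supplies a path from $Z$ to $b$ on which the same two inequalities hold. This path, followed by $[b,y]$ and by $\gamma_\rho|_{[s_0,1]}$, is a member of $\Gamma(\delta_1)$ on which $f<c-\theta$. This contradicts (7).

*Case* 2: (B) *holds.* By (B), for each bounded set $D$ there is $\delta>0$ such that

$$f>\bar v-1\quad\text{on }D\cap X_1(\delta). \tag{9}$$

Since $Z$ is compact, there are $\rho>0$ and $m\ge\bar v$ such that $f\le m$ on $\{x\in X_1:d_Z(x)<\rho\}$. Take $\eta$ and $G$ from Lemma 2.1. Choose $\delta\in(0,\eta]$ satisfying (9) for the bounded, possibly empty, set

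$$D=\{x:d_Z(x)\le\rho+(m-\bar v+1)/\eta\}.$$

Let $\gamma$ be a $\delta$-escape and choose $T>0$ with $\max f\circ\gamma-\eta T<\bar v-1$. Using (B) again, choose $\kappa>0$ so small that $\max r\circ\gamma+\kappa T<\delta$ and that $f>\bar v-1$ at all points of $X_1(\kappa T)$ within distance $T$ of $\gamma(0)$. Define $\gamma_T$ by (6). Lemma 2.3(a)–(c) gives

$$f(\gamma_T(0))>\bar v-1>f(\gamma_T(1)).$$

Hence some curve $u=\Phi_\kappa(\cdot,\gamma(s))$ satisfies $f(u(T))=\bar v-1$.

This curve remains in $X_1(\delta)$ up to time $T$. By (d) and the choice of $T$, it cannot remain in $G$. So $d_Z(u(t))<\rho$ for some $t\le T$, and (c) gives $\eta\|u(T)-u(t)\|\le m-\bar v+1$. Thus $u(T)\in D\cap X_1(\delta)$, contradicting (9). ∎

THEOREM 2.1. *Let* (PS) *hold. Then the following statements are equivalent.*

(i) (P) *is LP well-posed in the strongly generalized sense.*

(ii) $v_1(\delta)>-\infty$ *for some $\delta>0$.*

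(iii) (C) *holds, and at least one of* (A), (B) *holds.*

*In this case* (B) *holds and $v_1(\delta)\to\bar v$ as $\delta\downarrow0$.*

*Proof.* (iii)$\Rightarrow$(ii). Take $\epsilon$ from Lemma 2.5 and the corresponding $\delta$ from (C). Then $v_1(\delta)\ge\bar v-1$.

(ii)$\Rightarrow$(i). The limit $v_0=\lim_{\delta\downarrow0}v_1(\delta)$ is finite and $v_0\le\bar v$. Every sequence in $X_1$ with $r(x_n)\to0$ satisfies $\liminf_nf(x_n)\ge v_0$, and some such sequence satisfies $f(x_n)\to v_0$.

Let $\{x_n\}\subset X_1$ be any sequence with $r(x_n)\to0$ and $f(x_n)\to v_0$. Suppose that $d_Z(x_n)\ge2\rho>0$ along a subsequence, and put $y_n=\Phi_{1/n}(\rho,x_n)$. Along this subsequence, Lemma 2.3 gives $r(y_n)\to0$ and, eventually, $f(y_n)\le f(x_n)-\eta\rho$. This contradicts $\liminf_nf(y_n)\ge v_0$.

Hence $d_Z(x_n)\to0$, and a subsequence converges to some $z\in Z\subset X_0$ with $f(z)=v_0$. It follows that $v_0=\bar v$ and $z\in\bar X$. Every sequence in Definition 1.1 therefore satisfies $f(x_n)\to v_0$, and so has a cluster point in $\bar X$.

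(i)$\Rightarrow$(iii). Suppose that $\{x_n\}\subset X_1$, $r(x_n)\to0$, and $f(x_n)\le a<\bar v$ for all $n$. By (i) a subsequence converges to a solution, which contradicts the continuity of $f$. This proves (B) and $v_1(\delta)\to\bar v$.

To prove (C), fix $\epsilon>0$. Since $Z$ is a compact subset of $X_0$, there is $\rho>0$ such that $r\le\epsilon$ on $\{x\in X_1:d_Z(x)<\rho\}$. Take $\eta$ and $G$ from Lemma 2.1, and choose $\delta>0$ with $2\delta\le\min\{\epsilon,\eta\}$ and $v_1(2\delta)>-\infty$.

Given $x\in X_1(\delta)$, choose $T>0$ with $f(x)-\eta T<v_1(2\delta)$. The curve $\Phi_{\delta/T}(\cdot,x)$ remains in $X_1(2\delta)$ up to time $T$. By Lemma 2.3(d) it cannot remain in $G$, so it reaches a point $y$ with $\|y-z\|<\rho$ for some $z\in Z$. Following it to $y$ and then following $[y,z]$ joins $x$ to $X_0$ within $X_1(\epsilon)$. ∎

COROLLARY 2.1. *Let the constraints satisfy* (A), *and consider all locally Lipschitz objectives that are bounded below on $X_0$ and satisfy* (PS). *If* (C) *holds, each of them gives a well-posed problem. If* (C) *fails, each of them has $v_1(\delta)=-\infty$ for all $\delta>0$, and none gives a well-posed problem.*

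*Proof.* Conditions (A) and (C) do not involve $f$, so Theorem 2.1 applies to each objective. ∎

We now record standard situations in which (A), (B), and (C) hold. The estimate in part (ii) is due to Robinson [19]; for part (iii), compare [15, section 3].

PROPOSITION 2.1. (i) *Condition* (A) *holds if $\dim X<\infty$. It also holds if, near each feasible point, $d_{X_0}\le c\,r^\alpha$ on $X_1$ for some $c,\alpha>0$, which may depend on the point.*

(ii) *If $K$ is a closed convex cone and $g$ is $K$-concave, then $r$ is convex on $X_1$ and* (C) *holds. If Slater's condition holds as well, then so does* (A).

(iii) *If $X$ is reflexive and $f$ and $r$ are weakly sequentially lower semicontinuous on $X_1$, then* (B) *holds.*

*Proof.* (i) In finite dimensions take $U$ bounded. A sequence in $U\cap X_1$ with $r(x_n)\to0$ is relatively compact, and all its cluster points lie in $X_0$. The second assertion is immediate.

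(ii) The function $d_K$ is convex and $d_K(y+k)\le d_K(y)$ for $k\in K$. Hence $r$ is convex on $X_1$, and segments give (C) with $\delta=\epsilon$.

Suppose that $K$ contains the ball of radius $\beta>0$ about $g(x_0)$. Given $x\in X_1$ and $s>r(x)$, write $g(x)=k+y$ with $k\in K$ and $\|y\|<s$. For $\theta=s/(s+\beta)$,

$$(1-\theta)g(x)+\theta g(x_0)=(1-\theta)k+\theta\big(g(x_0)+\beta y/s\big)\in K.$$

Thus $(1-\theta)x+\theta x_0\in X_0$. Letting $s\downarrow r(x)$ gives $d_{X_0}(x)\le r(x)\|x-x_0\|/\beta$, which implies (A).

(iii) Pass to a weakly convergent subsequence along which $f$ tends to $\liminf_nf(x_n)$. Its weak limit $x$ lies in $X_0$, so $\bar v\le f(x)\le\liminf_nf(x_n)$. ∎

*Remark* 2.1. In finite dimensions, Corollary 2.1 needs no constraint qualification. If $Y$ is a Banach space, $K$ is convex, and $g$ is continuously differentiable, then Robinson's constraint qualification at each feasible point gives the error bound in (i) with $\alpha=1$ [20]. Regular nonlinear equality constraints in Banach spaces are therefore covered.

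## 3. Relations among convexity, Slater's condition, and the underlying space.

We return to the setting of [11, Theorem 2.5] and first compare the two compactness conditions.

LEMMA 3.1. *Let* (P) *be smooth conic. For every PS sequence $\{x_n\}$ there are $\mu_n\in K^*$ and $\xi_n\in N_{X_1}(x_n)$ satisfying* (1) *and*

$$-\|\mu_n\|\,r(x_n)\le\mu_n(g(x_n))\le0. \tag{10}$$

*In particular,* (HY) *implies* (PS).

*Proof.* By the chain rule [6, Theorem 2.3.10], applied in the completion of $Y$, each element of $\partial r(x)$ has the form $y^*\circ g'(x)$ with $y^*\in\partial d_K(g(x))$. Since $d_K$ is sublinear, $y^*\le d_K$ and $y^*(g(x))=r(x)$. Thus $-y^*\in K^*$, and

$$0\le y^*(g(x))\le y^*(g(x)-k)\le\|y^*\|\,\|g(x)-k\|\qquad(k\in K).$$

Taking the infimum over $k$ shows that $\mu=-\lambda y^*$ satisfies (10) at $x$ for every $\lambda\ge0$. The assertion now follows from the definition of $\sigma$. ∎

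The next two lemmas provide counterexamples with one scalar inequality. In both, $Y=\mathbb R$ and $K=\mathbb R_-$, so $K$-concavity of $g$ means convexity.

LEMMA 3.2. *On every nonreflexive Banach space there is a smooth conic problem with $f$ linear, $g$ convex quadratic, and $X_0=\bar X=\{0\}$ that satisfies* (HY) *and is not well-posed.*

*Proof.* By the Eberlein–Šmulian theorem, $X$ has a separable, closed, nonreflexive subspace $E$. Choose $z\in E^{**}\setminus E$ with $\|z\|=1$, and put $F=\ker z\subset E^*$. A nonzero vector of $E$ annihilated by $F$ would be a multiple of $z$. Hence $F$ separates the points of $E$. Since $E\setminus\{0\}$ is Lindelöf, some sequence $\{\varphi_j\}_{j\ge1}\subset F$ with $\|\varphi_j\|\le1$ does so as well.

Choose $\psi\in E^*$ with $z(\psi)=1$. Extend $\psi$ and the $\varphi_j$ to $X$ with the same norms, and set

$$X_1=E,\qquad f=\psi,\qquad g(x)=\sum_{j\ge1}2^{-j}\varphi_j(x)^2.$$

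Then $X_0=\{0\}$. For $x\in E$, the restriction of $g'(x)$ to $E$ lies in $F$, and each $\xi\in N_{X_1}(x)$ vanishes on $E$. Restricting to $E$ and applying $z$ gives

$$\|f'(x)-\mu g'(x)+\xi\|\ge1\qquad(\mu\in\mathbb R).$$

No sequence satisfies (1), so (HY) holds.

Let $E_n=E\cap\ker\varphi_1\cap\dots\cap\ker\varphi_n$. The norm of $\psi|_{E_n}$ equals the distance in $E^*$ from $\psi$ to the span of $\varphi_1,\dots,\varphi_n$, which is at least $1$. Choose $x_n\in E_n$ with $\|x_n\|\le2$ and $\psi(x_n)=-1$. Then $r(x_n)\le4\cdot2^{-n}$ and $f(x_n)=-1<\bar v$, but no subsequence converges to $0$. ∎

For the second construction we use the following renorming result. If $X$ is reflexive, $\nu$ is an equivalent norm, and $\epsilon>0$, then there is a norm $|\cdot|$, continuously differentiable away from $0$, with $\nu\le|\cdot|\le(1+\epsilon)\nu$. Indeed, by Troyanski's theorem $X^*$ has an equivalent locally uniformly rotund norm $q$. For $t>0$ the norm $((\nu^*)^2+tq^2)^{1/2}$ is locally uniformly rotund, and it is a dual norm by reflexivity. Its predual is Fréchet differentiable, hence continuously differentiable, away from $0$. It remains to take $t$ small and rescale. See [8, Chapters II and VII] for these facts.

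LEMMA 3.3. *On every infinite dimensional reflexive Banach space there is a smooth conic problem with $g$ linear and $X_0=\bar X=\{0\}$ that satisfies* (HY) *and has $v_1(\delta)=-\infty$ for all $\delta>0$.*

*Proof.* By Mazur's theorem, $X$ contains a normalized basic sequence $\{e_j\}_{j\ge1}$. Let $E$ be its closed span, and extend its coordinate functionals to a bounded sequence $\{\varphi_j\}\subset X^*$. Define an equivalent norm on $X$ by

$$\nu(x)=\max\Big\{\tfrac12\|x\|,\ \sup_j\big|\varphi_j(x)+\tfrac12\varphi_{j+1}(x)\big|\Big\}.$$

Choose a norm $|\cdot|$ as above with $\nu\le|\cdot|\le\frac{11}{10}\nu$, and set

$$X_1=\{x\in E:\varphi_j(x)\ge0\ \ \forall j\},\qquad f(x)=-\tfrac12|x|^2,\qquad g(x)=\sum_{j\ge1}20^{-j}\varphi_j(x).$$

Then $f$ is continuously differentiable on $X$ and $X_0=\{0\}$. Since $g(ne_n)\to0$ and $f(ne_n)\le-n^2/2$, we have $v_1(\delta)=-\infty$ for all $\delta>0$.

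To verify (HY), fix $x\in X_1\setminus\{0\}$. Let $k$ be the first index with $\varphi_k(x)>0$, and put $w=e_k-\frac12e_{k+1}$. Direct computation and the inequalities $0\le\varphi_j(x)\le\nu(x)\le|x|$ give

$$\nu(w)=\tfrac34,\qquad g(w)=\tfrac{39}{40}\,20^{-k},\qquad 0<g(x)\le\tfrac{20}{19}\,20^{-k}|x|.$$

With $a=g(x)/g(w)$ it follows that

$$|aw|\le\tfrac{20}{19}\cdot\tfrac{40}{39}\cdot\tfrac{11}{10}\cdot\tfrac34\,|x|\le\tfrac9{10}|x|.$$

The direction $d=x-aw$ satisfies $g(d)=0$ and $|d|\le2|x|$. Since $\varphi_k(x)>0$, we have $x+td\in X_1$ for small $t>0$. Hence $\xi(d)\le0$ for all $\xi\in N_{X_1}(x)$.

Write $|\cdot|_*$ for the dual norm. From $f'(x)x=-|x|^2$ and $|f'(x)|_*=|x|$ we get $f'(x)d\le-|x|^2/10$. Therefore

$$|f'(x)-\mu g'(x)+\xi|_*\ge|x|/20\qquad(\mu\in\mathbb R,\ \xi\in N_{X_1}(x)).$$

Every sequence satisfying (1) thus converges to $0$. ∎

THEOREM 3.1. *Let $X$ be a Banach space. Let $\mathcal P(X)$ be the class of smooth conic problems on $X$ that have $X_0\ne\emptyset$, $\bar v>-\infty$, and $K$-concave $g$, and that satisfy* (HY).

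(i) *Every problem in $\mathcal P(X)$ satisfying Slater's condition is well-posed.*

(ii) *Every problem in $\mathcal P(X)$ with $f$ convex on $X_1$ is well-posed if and only if $X$ is reflexive.*

(iii) *Every problem in $\mathcal P(X)$ is well-posed if and only if $X$ is finite dimensional.*

*These statements remain true if* (HY) *is replaced by* (PS). *They also remain true if the class is restricted by requiring $\operatorname{int}K\ne\emptyset$ and $\bar X\ne\emptyset$.*

*Proof.* Each problem in the class satisfies (PS) by Lemma 3.1 and (C) by Proposition 2.1(ii). Condition (A) holds under Slater's condition and also in finite dimensions. If $f$ is convex, then $f$ and $r$ are continuous and convex on $X_1$, hence weakly lower semicontinuous there. So (B) holds if, in addition, $X$ is reflexive. Theorem 2.1 now gives (i) and the "if" parts of (ii) and (iii).

Lemma 3.2 gives the "only if" part of (ii). The problem in Lemma 3.3 is not well-posed by Theorem 2.1, so the two lemmas together give the "only if" part of (iii). The positive assertions used only (PS), and both counterexamples satisfy (HY), $\operatorname{int}K\ne\emptyset$, and $\bar X\ne\emptyset$. This proves the last two sentences. ∎

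Lemmas 3.2 and 3.3 also show that (PS) and (C) alone do not imply well-posedness. The next example shows that (C) cannot be omitted either, even in the plane and under Slater's condition.

*Example* 3.1. Let $X_1=\mathbb R\times[-\frac12,\infty)$, $K=\mathbb R_-$, and $f(s,t)=\sqrt{1+s^2}+st$. Consider in turn the constraint functions

$$g_1(s,t)=t,\qquad g_2(s,t)=t/(1+t^2).$$

Both satisfy Slater's condition and give $X_0=\mathbb R\times[-\frac12,0]$, on which $f>0$. In both cases (1) implies $s_n/\sqrt{1+s_n^2}+t_n\to0$, so $\{t_n\}$ is bounded. If the residual also tends to $0$, then $\limsup_n|t_n|\le\frac12$, and so $\{s_n\}$ is bounded. Thus both problems satisfy (HY).

The first problem is well-posed by Theorem 3.1. The second is not, since $g_2(-1,n)\to0$ and $f(-1,n)\to-\infty$. It violates (C), because $X_1(\epsilon)$ misses the line $t=1$ when $\epsilon<\frac12$.

A well-posed nonconvex problem need not satisfy (PS), as minimization of $s^2/(1+s^2)$ on $\mathbb R$ shows. For smooth convex programs, however, (PS) is necessary.

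THEOREM 3.2. *Let* (P) *be smooth conic, with $f$ convex on $X_1$ and $g$ $K$-concave. If* (P) *is well-posed, then* (PS) *holds. The converse is true if $X$ is reflexive or Slater's condition holds.*

*Proof.* The converse is contained in Theorem 3.1. Suppose that (P) is well-posed, so that $\bar X$ is nonempty and compact. Fix $\bar x\in\bar X$ and $R>\operatorname{diam}\bar X$.

Given a PS sequence $\{x_n\}$, take $\mu_n$ and $\xi_n$ from Lemma 3.1, and let $\epsilon_n$ be the norm in (1). Convexity of $f-\mu_n\circ g$ on $X_1$ and (10) give

$$\bar v\ge f(\bar x)-\mu_n(g(\bar x))\ge f(x_n)-\mu_n(g(x_n))-\epsilon_n\|x_n-\bar x\|\ge f(x_n)-\epsilon_n\|x_n-\bar x\|.$$

Put $y_n=\bar x+t_n(x_n-\bar x)$, where $t_n=R/\max\{R,\|x_n-\bar x\|\}$. By convexity, $f(y_n)\le\bar v+\epsilon_nR$ and $r(y_n)\le r(x_n)$. Hence a subsequence of $\{y_n\}$ converges to a point of $\bar X$. Along it, eventually $\|y_n-\bar x\|<R$, which forces $y_n=x_n$. ∎

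## 4. Application to penalty methods.

For $\alpha,p>0$ let $F_p=f+p\,r^\alpha$. The convergence result [11, Theorem 4.1] assumes both that (P) is well-posed and that some $F_p$ is bounded below on $X_1$. The second assumption fails for the first problem in Example 3.1, where $F_p(s,2)\to-\infty$ as $s\to-\infty$ for every $p$ and $\alpha$. Theorem 2.1 supplies well-posedness together with a lower bound on a fixed relaxed feasible set. Part (ii) below shows that, for large $p$, a continuous descent path starting at a given feasible point never leaves that set.

THEOREM 4.1. *Let* (PS), (C), *and one of* (A), (B) *hold. Then there is $\delta_0>0$ with the following properties for every $\alpha>0$.*

(i) *Each $F_p$ is bounded below on $X_1(\delta_0)$. If $p_n\to\infty$, $\epsilon_n\to0$, and $x_n\in X_1(\delta_0)$ satisfies $F_{p_n}(x_n)\le\inf_{X_1(\delta_0)}F_{p_n}+\epsilon_n$, then a subsequence of $\{x_n\}$ converges to a point of $\bar X$.*

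(ii) *Given $a\in\mathbb R$ and $\epsilon\in(0,\delta_0)$, there is $p_0$ such that, for $p\ge p_0$, every path in $\{x\in X_1:F_p(x)\le a\}$ that starts in $X_1(\delta_0)$ lies in $X_1(\epsilon)$.*

*Proof.* By Theorem 2.1, (P) is well-posed and $m_0=v_1(\delta_0)$ is finite for some $\delta_0>0$.

(i) We follow the proof of [11, Theorem 4.1]. On $X_1(\delta_0)$ we have $F_p\ge m_0$. Since $F_{p_n}(x_n)\le\bar v+\epsilon_n$,

$$f(x_n)\le\bar v+\epsilon_n,\qquad r(x_n)^\alpha\le(\bar v+\epsilon_n-m_0)/p_n\to0.$$

Definition 1.1 gives the required subsequence.

(ii) Choose $p_0>0$ with $m_0+p_0\epsilon^\alpha>a$. For $p\ge p_0$, no point $x\in X_1$ with $F_p(x)\le a$ satisfies $\epsilon\le r(x)\le\delta_0$. The path therefore starts with $r<\epsilon$, and by continuity this inequality persists along it. ∎
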